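\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assu}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\sP}{\mathscr P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Tan}{\mathrm{Tan}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[1]{\langle #1\rangle}
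\newcommand{\po}{\partial_{\mathrm o}}
\newcommand{\eps}{\varepsilon}

\title{Pontryagin maximum principle for discontinuous costs and state constraints over Wasserstein spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Pontryagin maximum principle for Bolza problems driven by a non-local continuity equation in $\sP_2(\R^d)$, with costs and constraints that need not be continuous anywhere. Local Lipschitz continuity is replaced by an estimate along diffeomorphic deformations, and the co-state is a distribution of finite order. The result covers the entropy, the Fisher information, singular interaction energies and the density constraint $\rho\le1$, whose multiplier is a pressure. For smooth dynamics and a compactly supported initial measure, it suffices that the data have bounded variation in time along smooth flows. This cannot be weakened to finite $p$-variation for any $p>1$. For locally Lipschitz data, the theorem contains that of Urrea and Treum\'un, with a smaller subdifferential and a co-state tangent to $\sP_2(\R^d)$.
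\end{abstract}

\section{Introduction}

This paper deals with necessary optimality conditions for the Bolza problem
\begin{equation}\tag{OCP}\label{OCP}
\begin{aligned}
\min_u\quad &J(u):=\cJ(\mu_T)+\int_0^TL(t,u_t,\mu_t)\,dt\\
\text{s.t.}\quad&\partial_t\mu_t+\dv\big(f[\mu_t](t,u_t,\cdot)\,\mu_t\big)=0,\qquad \mu_{|t=0}=\mu_0,\\
&g(\mu_t)\le0\quad(0\le t\le T),\qquad h_i(\mu_T)=0\quad(1\le i\le m),
\end{aligned}
\end{equation}
in the Wasserstein space $\sP_2(\R^d)$. The measure $\mu_t$ may describe a crowd, a particle beam or an uncertain state, steered by an open-loop control. Many objectives for such systems concern concentration. A crowd has to respect a maximal density, a beam carries a Coulomb energy, and uncertainty is measured by the entropy or the Fisher information. These functionals are infinite on a dense subset of $\sP_2(\R^d)$, so they are continuous at no point of their domain.
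\smallskip

Bonnet and Rossi \cite{BR} proved a Pontryagin maximum principle (PMP) in Wasserstein spaces. Constraints were added in \cite{Bon,BF,Urr} for differentiable data, and \cite{SDL} requires differentiability of the terminal cost only at the optimal measure. The result closest to ours is due to Urrea and Treum\'un \cite[Theorem 2.1]{UT}. It treats \eqref{OCP} with $m=0$, any $\mu_0\in\sP_2(\R^d)$ and locally Lipschitz $\cJ,L,g$, provided that $L$ is convex along plans or splits as $L_1(t,u)+L_2(\mu)$. It is expressed through a Clarke subdifferential $\partial_C$ introduced there. Discontinuous functionals have been studied in particular situations: the mass in a regular target set \cite{Pog}, smooth integral functionals of the density with the initial datum as control \cite{CHM}, and density or entropy-rate constraints when the control is the velocity field itself \cite{CMS,Mad}. We know of no general principle for them.

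Such problems cannot be reduced to the Lipschitz case. Suppose that the set of measures with density at most $1$ is written as $\{g\le0\}$ with $g$ locally Lipschitz. This set has empty interior, so $g\ge0$ everywhere and $0\in\partial_Cg$ at all its points. Every feasible control then satisfies the conclusion of \cite{UT}, with zero cost multiplier and zero co-state. Moreover, for an entropy cost there may be no non-trivial multiplier whose co-state is a function, or even a measure (Example~\ref{ex:ent}).
\smallskip

We make two contributions. The first is a PMP for functionals of \emph{finite order} (Theorem~\ref{thm:main}). Roughly, $\cG$ has order $k$ at $\mu$ if $\phi\mapsto\cG(\phi_\#\mu)$ is Lipschitz for a $C^k$ norm on diffeomorphisms near the identity. Subgradients and co-states are then distributions of order $k$, and $f$ needs $k+1$ derivatives in space. The support of $\mu_0$ is arbitrary. Locally Lipschitz functionals have order $0$, and this case already sharpens \cite[Theorem 2.1]{UT}. The entropy and the density constraint have order $1$, and the Fisher information has order $2$.

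The second is that no estimate has to be assumed when $f$ is smooth and $\mu_0$ has compact support (Theorem~\ref{thm:BV}). Any functional with bounded variation in time along smooth flows has finite order, and the PMP applies to it. On the scale of $p$-variations this is the exact threshold, because the PMP fails for terminal costs that are H\"older continuous with exponent arbitrarily close to $1$.
\smallskip

The proof uses neither regularization nor Ekeland's principle. It follows the separation scheme of Dubovitskii and Milyutin \cite{DM}, with upper convex approximations in the sense of Pshenichnyi \cite{Psh} and a fixed-point treatment of equality constraints in the tradition of \cite{Hal,Iof}. Diffuse perturbations come from \cite{LY} and were used on $\sP_2(\R^d)$ in \cite{Urr,UT}. Grading an action of diffeomorphisms by an order, with distributions as momenta, is familiar from smooth problems in shape analysis \cite{ATTY}. Deriving an estimate from the behaviour along curves is an idea of Boman and of the convenient calculus \cite{Bom,KM}.

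\paragraph{Structure of the paper.} Section~\ref{sec:form} states the results, and Section~\ref{sec:prel} collects facts on deformations and flows. Section~\ref{sec:sub} develops the subdifferential and the examples. Section~\ref{sec:BV} derives finite order from bounded variation, and Section~\ref{sec:PMP} proves the PMP. Appendix~\ref{app:ex} contains the counterexamples. Appendices~\ref{app:diff} and~\ref{app:adj} treat the linearized and the adjoint equations.

\section{Formulation of the problem}\label{sec:form}

\subsection{Preliminaries and notation}

We write $\dW$ for the quadratic Wasserstein distance, $L^2_\mu=L^2(\mu;\R^d)$ with norm $\|\cdot\|_\mu$, and $\cD=C_c^\infty(\R^d;\R^d)$. The tangent space $\Tan_\mu$ is the closure in $L^2_\mu$ of $\nabla C_c^\infty(\R^d)$, or equivalently of $\nabla C^1_c(\R^d)$. A functional $\cG$ is \emph{differentiable} at $\mu$, with gradient $\nabla_\mu\cG(\mu)\in L^2_\mu$, if
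\[
\cG(\nu)=\cG(\mu)+\int\nabla_\mu\cG(\mu)(x)\cdot(y-x)\,d\gamma+o\big(\|y-x\|_{L^2(\gamma)}\big)
\]
over all $\nu$ and all plans $\gamma$ from $\mu$ to $\nu$. The barycentric projection of a plan is $\mathcal B[\gamma](x)=\int y\,d\gamma_x(y)$. The support function of a set $\Sigma$ is $\sigma_\Sigma$, and $|w|_n=\sum_{j\le n}\|D^jw\|_\infty$.

Fix $\mu_0\in\sP_2(\R^d)$ and a regularity index $r\in\{1,2,\dots,\infty\}$. To handle unbounded supports we use the weight
\[
\omega(x)=(1+|x|)+\sum_{n\ge1}(1+|x|)\min\{1,(1+|x|)/K_n\},
\]
where $K_n\ge2^n$ is so large that the $n$-th term has norm at most $2^{-n}$ in $L^2(\mu_0)$. Then $\omega$ is continuous, $\omega\in L^2(\mu_0)$, and $\omega(x)/(1+|x|)\to\infty$ at infinity. Also $\omega(y)\le M^2\omega(x)$ if $1+|y|\le M(1+|x|)$ with $M\ge1$. Set
\[
E_k=\big\{w\in C^k(\R^d;\R^d):\ \partial^aw/\omega\to0\text{ at infinity for }|a|\le k\big\},\qquad \|w\|_k=\max_{|a|\le k}\|\partial^aw/\omega\|_\infty .
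\]
This is a separable Banach space in which $\cD$ is dense, so $E_k^*$ consists of distributions of order at most $k$.

Let $\Diff$ be the group of $C^r$ diffeomorphisms $\phi$ of $\R^d$ for which $D(\phi^{-1})$ and $D^j\phi$ are bounded, for all integers $1\le j\le r$. We write $\phi\to\id$ if, for each such $j$,
\[
[\phi]_j:=|\phi(0)|+\sum_{i=1}^j\|D^i(\phi-\id)\|_\infty\longrightarrow0 .
\]
For an integer $0\le k<r$, let $\Diff_{k,M}$ be the set of $\phi\in\Diff$ for which $|\phi(0)|$, $\|D(\phi^{-1})\|_\infty$ and $\|D^j\phi\|_\infty$, $1\le j\le k+1$, are at most $M$. The base measure $\mu$ in the definitions below always lies in the orbit $\{\phi_\#\mu_0:\phi\in\Diff\}$. Hence $\omega\in L^2(\mu)$, and each $\xi\in L^2_\mu$ defines an element $\xi\mu\in E_k^*$.

\begin{definition}[Finite order]\label{def:order}
A family of functionals $\cG_i:\sP_2(\R^d)\to[-\infty,+\infty]$ has \emph{order} $k<r$ at $\mu$ if there are $\delta>0$ and constants $C_M$ with the following property. For all $i$, all $M$ and all $\phi,\psi\in\Diff_{k,M}$ with $\|\phi-\id\|_k,\|\psi-\id\|_k\le\delta$, the value $\cG_i(\phi_\#\mu)$ is finite and
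\begin{equation}\label{eq:order}
|\cG_i(\phi_\#\mu)-\cG_i(\psi_\#\mu)|\le C_M\|\phi-\psi\|_k .
\end{equation}
It has \emph{finite order} at $\mu$ if it has order $k$ for some integer $k<r$.
\end{definition}

A single functional is regarded as a family with one member. Order $k$ implies order $k'$ for $k\le k'<r$. Since $\dW(\phi_\#\mu,\psi_\#\mu)\le\|\omega\|_{L^2(\mu)}\|\phi-\psi\|_0$, a family that is equi-Lipschitz near $\mu$ has order $0$.

\begin{definition}[Bounded variation along smooth flows]\label{def:BV}
A \emph{smooth drift} is a compactly supported Borel map $b:[0,1]\times\R^d\to\R^d$ which is $C^\infty$ in $x$, with $\sup_s|b(s,\cdot)|_n<\infty$ for every $n$. Let $\nu^b$ solve $\partial_s\nu+\dv(b\nu)=0$ with $\nu_0=\mu$. A family $(\cG_i)$ has \emph{bounded variation along smooth flows} from $\mu$ if, for each smooth drift $b$, the functions $s\mapsto\cG_i(\nu^b_s)$ are finite and their total variations are bounded uniformly in $i$.
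\end{definition}

\subsection{Setting of the problem}

Let $T>0$, $m\ge0$, and let $U$ be a separable metric space. Fix a function $\ell:[0,T]\times U\to[1,\infty)$, measurable in $t$ and continuous in $u$. A measurable control $u$ is \emph{admissible} if $\int_0^T\ell(t,u_t)\,dt<\infty$.

\begin{assu}[Dynamics]\label{A1}
The field $f$ is measurable in $t$ and continuous in $(u,x,\mu)$. For a.e.\ $t$ it is $C^r$ in $x$ and $|f[\delta_0](t,u,0)|\le\ell(t,u)$. For each multi-index $|a|<r$ there is $c_a$ such that $f_a:=\partial_x^af$ satisfies, for a.e.\ $t$ and every $u$:
\begin{enumerate}[i)]
\item $|f_a[\mu](t,u,x)-f_a[\nu](t,u,y)|\le c_a\ell(t,u)\big(|x-y|+\dW(\mu,\nu)\big)$;
\item $f_a$ is differentiable in $\mu$, and $(x,\mu,y)\mapsto\nabla_\mu f_a[\mu](t,u,x)(y)$ is continuous.
\end{enumerate}
\end{assu}

An admissible control generates a flow $\Phi^u_t$ and a trajectory $\mu^u_t=(\Phi^u_t)_\#\mu_0$. The functionals $\cJ,L,g,h_i$ may take infinite values. We call $u$ \emph{feasible} if the constraints hold, $\cJ(\mu^u_T)$ is finite and the running cost is integrable. A feasible $u^*$ is a \emph{local minimizer} if, for some $\eps>0$, we have $J(u^*)\le J(u)$ for all feasible $u$ with
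\[
\int_{\{u\ne u^*\}}\big(\ell(t,u_t)+\ell(t,u^*_t)\big)\,dt\le\eps .
\]
We fix such a $u^*$, write $\mu^*$ and $\Phi$ for its trajectory and flow, and set $\ell^*(t)=\ell(t,u_t^*)$.

\begin{assu}[Cost and constraints]\label{A2}
$\cJ,h_1,\dots,h_m$ have finite order at $\mu^*_T$, and $g$ has finite order at each $\mu^*_\tau$, $\tau\in[0,T]$.
\end{assu}

\begin{assu}[Lagrangian]\label{A3}
i) $L$ is Borel and $u\mapsto L(t,u,\mu^*_t)$ is continuous. ii) The family $\{L(t,u,\cdot)/\ell(t,u)\}_{t,u}$ has finite order at each $\mu_\tau^*$.
\end{assu}

The setting of \cite{UT} is included, with $r=1$ and $m=0$. In the notation of that paper, take $\ell=\ell_f+m_f+(1+c_f)(1+d_U(u,o)^2)$. The admissible controls are then the square-integrable ones, local minimizers in $L^2$ are local minimizers in our sense, and all data have order $0$.

\subsection{Main result}

For $\zeta\in E_k^*$ define $\Phi_t^\flat\zeta\in E_k^*$ by $\ip{\Phi_t^\flat\zeta,W}=\ip{\zeta,W\circ\Phi_t^{-1}}$. Thus $\Phi_t^\flat(\xi\mu_t^*)=(\xi\circ\Phi_t)\mu_0$. The linearized dynamics is given by the operator
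\begin{equation}\label{eq:A}
(A_tW)(x)=D_xf[\mu^*_t](t,u^*_t,\Phi_t(x))\,W(x)+\int\nabla_\mu f[\mu^*_t](t,u^*_t,\Phi_t(x))(\Phi_t(y))\,W(y)\,d\mu_0(y),
\end{equation}
which is bounded on $E_k$ (Lemma~\ref{lem:F}). For $P\in E_k^*$, the Hamiltonian is
\[
H(t,u,P,\alpha)=\big\langle P,f[\mu_t^*](t,u,\Phi_t(\cdot))\big\rangle-\alpha L(t,u,\mu^*_t).
\]
The orbital subdifferential $\po$ and the notion of majorant are introduced in Definitions~\ref{def:sub} and~\ref{def:maj}. Measurability and integrals in $E_k^*$ are meant in the weak-$\star$ sense.

\begin{theorem}[PMP for data of finite order]\label{thm:main}
Let $u^*$ be a local minimizer of \eqref{OCP} and let Assumptions~\ref{A1}--\ref{A3} hold. Then the data have a common order $k<r$ along $\mu^*$. For any such $k$ there are $\alpha\ge0$, $\eta\in\R^m$, a measure $\lambda\ge0$ on $[0,T]$, subgradients $\zeta_\cJ\in\po\cJ(\mu_T^*)$ and $\zeta_i\in\po h_i(\mu^*_T)$, measurable selections
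\[
\zeta_L(t)\in\po L(t,u^*_t,\cdot)(\mu^*_t)\ \text{ a.e.},\qquad \zeta_g(t)\in\po g(\mu^*_t)\ \ \lambda\text{-a.e.},
\]
and a co-state $P\in BV([0,T];E_k^*)$ with the following properties.
\begin{enumerate}
\item \textbf{Non-triviality.} $\alpha+\sum_i|\eta_i|+\lambda([0,T])=1$.
\item \textbf{Complementary slackness.} $\supp\lambda\subset\{t:g(\mu_t^*)=0\}$.
\item \textbf{Adjoint equation.} $P_T=-\Phi_T^\flat\big(\alpha\zeta_\cJ+\sum_i\eta_i\zeta_i\big)$, and $P$ is the unique solution of
\[
P_\tau=P_T+\int_\tau^T\big(A_t^*P_t-\alpha\Phi_t^\flat\zeta_L(t)\big)\,dt-\int_{(\tau,T]}\Phi_t^\flat\zeta_g(t)\,\lambda(dt),\qquad0\le\tau\le T.
\]
\item \textbf{Maximization condition.} $H(t,u^*_t,P_t,\alpha)=\max_{u\in U}H(t,u,P_t,\alpha)$ for a.e.\ $t$.
\end{enumerate}
The subdifferentials of $\cJ$ and $L(t,u_t^*,\cdot)$ may be replaced by any majorants $\Sigma_\cJ$ and $\Sigma_L(t)$ chosen in advance, provided that $t\mapsto\sigma_{\Sigma_L(t)}(w)$ is measurable and bounded by $C\ell^*(t)\|w\|_k$ for all $w\in E_k$.
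\end{theorem}

\begin{theorem}[PMP for data of bounded variation]\label{thm:BV}
Let $\mu_0$ have compact support, and let Assumption~\ref{A1} with $r=\infty$ and Assumption~\ref{A3}.i) hold. Suppose that $\cJ$, $g$, the $h_i$ and the family $\{L(t,u,\cdot)/\ell(t,u)\}_{t,u}$ have bounded variation along smooth flows from each $\mu^*_\tau$. Then the local minimizer $u^*$ satisfies the conclusion of Theorem~\ref{thm:main}. For every $p>1$, this becomes false if bounded variation is replaced by finite $p$-variation.
\end{theorem}

\begin{corollary}[Hard congestion]\label{cor:cong}
In Theorem~\ref{thm:main} let $r\ge2$ and $m=0$. Let $g(\rho\,dx)=\|\rho\|_\infty-1$, with $g=+\infty$ on measures without density, and let the density $\rho_0$ of $\mu_0$ tend to $0$ at infinity. Then $g$ satisfies Assumption~\ref{A2}. Define
\[
\ip{p_t,w}=\ip{P_t,w\circ\Phi_t},\quad b_t=f[\mu^*_t](t,u_t^*,\cdot),\quad B_tw=\int\nabla_\mu f[\mu^*_t](t,u^*_t,\cdot)(y)\,w(y)\,d\mu_t^*(y),
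\]
and let $\bar\rho_t(x)$ be the essential upper limit at $x$ of the density of $\mu^*_t$. There is a measure $\pi\ge0$ of mass $1-\alpha$, concentrated on $\{(t,x):\bar\rho_t(x)=1\}$, such that
\[
\partial_tp+\dv(p\otimes b)+(D_xb)^\top p+B^*p=\alpha\zeta_L+\nabla_x\pi
\]
in the sense of distributions on $(0,T)\times\R^d$. If $\|\rho_0\|_\infty<1$, then $\alpha>0$ or $p_t\ne0$ on a set of positive measure.
\end{corollary}

\begin{corollary}[Locally Lipschitz data]\label{cor:lip}
Let Assumption~\ref{A1} hold with $r=1$, and let $\cJ,g,h_i$ be locally Lipschitz. Let $L$ be continuous in $(t,u)$, and locally Lipschitz in $\mu$ uniformly in $(t,u)$. Then Theorem~\ref{thm:main} holds with $k=0$, and:
\begin{enumerate}[a)]
\item each subgradient has the form $\xi\mu^*_t$, where $\xi$ lies both in $\Tan_{\mu^*_t}$ and in the corresponding Clarke subdifferential of \cite{UT};
\item $P_t=P^*_t\mu_0$ with $P^*\in BV([0,T];L^2_{\mu_0})$, and $P^*_t\circ\Phi_t^{-1}\in\Tan_{\mu_t^*}$ for every $t$;
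\item if $\cJ=\dW^2(\cdot,\hat\mu)$, then for \emph{every} optimal plan $\gamma$ from $\mu^*_T$ to $\hat\mu$ there are multipliers with $\zeta_\cJ=2(\id-\mathcal B[\gamma])\mu^*_T$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with \cite{UT}]
Taking $m=0$ and $\gamma_t^*=(\Phi_t,P^*_t)_\#\mu_0$ in Corollary~\ref{cor:lip} gives \cite[Theorem 2.1]{UT}, without the convexity or splitting hypothesis on $L$. Part c) is an upper-subgradient condition in the sense of \cite{Mor}. It excludes controls that satisfy the Clarke conditions (Example~\ref{ex:plan}).
\end{remark}

\begin{remark}[On the assumptions]
We do not treat non-differentiable dynamics. The condition $k<r$ is what gives a meaning to $(D_xb)^\top p$ for a distribution $p$ of order $k$. As in \cite{UT} and in the classical PMP, the multiplier $\lambda=\delta_0$ satisfies the conclusion trivially when $g(\mu_0)=0$. We do not address this degeneracy.
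\end{remark}

\section{Preliminaries on deformations}\label{sec:prel}

When $k$ is fixed we abbreviate $E=E_k$, $\|\cdot\|=\|\cdot\|_k$ and $\Diff_M=\Diff_{k,M}$.

\subsection{Composition}

\begin{lemma}\label{lem:comp}
\begin{enumerate}[i)]
\item If $w_n\to w$ in $C^k_{\rm loc}$ and $|\partial^aw_n(x)|\le C(1+|x|)$ for $|a|\le k$, then $w_n\to w$ in $E$.
\item If $\phi,\psi\in\Diff_M$, then $\phi\circ\psi,\phi^{-1}\in\Diff_{M'}$ and $\|w\circ\phi\|\le C\|w\|$ for $w\in E$, with $M'$ and $C$ depending only on $M$, $k$ and $d$.
\item If $\phi_n,\psi_n\to\id$, then $\phi_n\circ\psi_n\to\id$, $\|\phi_n-\id\|\to0$, and $w\circ\phi_n\to w$ in $E$ for all $w\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item i) holds because $\omega$ is superlinear. Item ii) follows from the chain rule and $\omega\circ\phi\le(M+1)^2\omega$. In iii), the first claim is the chain rule and the second follows from i). The third follows from i) when $w\in\cD$, and from ii) and density in general.
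\end{proof}

\subsection{Continuity equation}

Let $u$ be admissible. The map $X\mapsto f[X_\#\mu_0](t,u_t,X)$ is $2c_0\ell(t,u_t)$-Lipschitz on $L^2_{\mu_0}$. Hence the Lagrangian equation has a unique solution starting from $\id$, and its law $\mu^u_t$ is the solution of the continuity equation (see \cite[Section 8.1]{AGS}). The field $b_t=f[\mu^u_t](t,u_t,\cdot)$ is $C^r$, and $|b_t(0)|+\|D^jb_t\|_\infty\le C_j\ell(t,u_t)$ for all integers $1\le j\le r$. Differentiating its flow in $x$ and using Gr\"onwall's lemma inductively in $j$, we get for all $t,t'$
\begin{equation}\label{eq:flow}
\big[\Phi^u_{t'}\circ(\Phi^u_t)^{-1}\big]_j\le C_j\Big|\int_t^{t'}\ell(\tau,u_\tau)\,d\tau\Big|,\qquad\Phi^u_t\in\Diff_M .
\end{equation}
The constants $C_j$ and $M$ depend on $u$ only through an upper bound for $\int_0^T\ell(t,u_t)\,dt$. By Lemma~\ref{lem:comp}, the maps $t\mapsto\Phi^u_t$ and $(t,W)\mapsto W\circ\Phi_t^{-1}$ are continuous with values in $E$.

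\begin{lemma}\label{lem:unif}
If a family has finite order at each $\mu_t^*$, then $k$, $\delta$ and $C_M$ in Definition~\ref{def:order} can be chosen independently of $t$. Any $k$ that is an order at every $\mu_t^*$ can be used.
\end{lemma}

\begin{proof}
Let the order at $\mu^*_t$ be $k$. We have $\mu^*_{t'}=\chi_\#\mu^*_t$ with $\chi=\Phi_{t'}\circ\Phi_t^{-1}$, and $\chi\to\id$ as $t'\to t$. Moreover
\[
\|\phi\circ\chi-\id\|\le C\|\phi-\id\|+\|\chi-\id\|,\qquad\|\phi\circ\chi-\psi\circ\chi\|\le C\|\phi-\psi\| .
\]
So the family has order $k$ at $\mu^*_{t'}$, with fixed constants, for all $t'$ near $t$. Cover $[0,T]$ by finitely many such neighbourhoods and take the largest order.
\end{proof}

\section{Orbital subdifferential on $\sP_2(\R^d)$}\label{sec:sub}

\subsection{Definition and main properties}

The following construction is Clarke's, with base points restricted to the orbit of $\mu$.

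\begin{definition}[Orbital subdifferential]\label{def:sub}
Let $\cG$ have order $k$ at $\mu$. For $w\in\cD$ set
\begin{equation}\label{eq:Do}
D^\circ\cG(\mu)(w)=\limsup_{\phi\to\id,\ s\searrow0}\frac{\cG\big((\id+sw)_\#\phi_\#\mu\big)-\cG(\phi_\#\mu)}{s}.
\end{equation}
The set $\po\cG(\mu)$ consists of the distributions $\zeta$ with $\ip{\zeta,w}\le D^\circ\cG(\mu)(w)$ for all $w\in\cD$.
\end{definition}

\begin{definition}[Majorant]\label{def:maj}
A nonempty convex weak-$\star$ compact set $\Sigma\subset E^*$ is a \emph{majorant} of $\cG$ at $\mu$ if
\[
\limsup_{s\searrow0}\frac{\cG((\id+sw)_\#\mu)-\cG(\mu)}s\le\sigma_\Sigma(w)\qquad\text{for all }w\in\cD .
\]
\end{definition}

\begin{proposition}\label{prop:sub}
Let $\cG$ have order $k$ at $\mu$.
\begin{enumerate}[i)]
\item $\po\cG(\mu)$ is a majorant, and its support function equals $D^\circ\cG(\mu)$ on $\cD$. It lies in a ball of $E^*$ whose radius depends only on the constants in \eqref{eq:order}.
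\item $\po(-\cG)(\mu)=-\po\cG(\mu)$.
\item If $\chi_n\to\id$ and $\zeta_n\in\po\cG((\chi_n)_\#\mu)$ converge weakly-$\star$ to $\zeta$, then $\zeta\in\po\cG(\mu)$.
\item Under Assumption~\ref{A3}, the sets $\Sigma_L(t)=\po L(t,u^*_t,\cdot)(\mu_t^*)$ satisfy the last condition of Theorem~\ref{thm:main}.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $D^\circ=D^\circ\cG(\mu)$. It is positively homogeneous, and $|D^\circ(w)|\le C\|w\|$ by \eqref{eq:order}. For $w,w'\in\cD$,
\[
\|(\id+sw')\circ(\id+sw)-(\id+s(w+w'))\|=O(s^2),
\]
and $(\id+sw)\circ\phi\to\id$ as $\phi\to\id$ and $s\to0$. By \eqref{eq:order}, errors of size $O(s^2)$ do not affect \eqref{eq:Do}. Hence $D^\circ$ is subadditive, and i) follows from the Hahn--Banach and Banach--Alaoglu theorems. The choice $w'=-w$ gives $D^\circ(-\cG)(\mu)(w)\le D^\circ(-w)$. Equality holds by symmetry, which proves ii).

The sets $V_n=\{\phi:[\phi]_{\min(n,r)}<1/(2n)\}$ form a base of neighbourhoods of $\id$. For iii), fix $w$ and choose $\phi_n\in V_n$ and $s_n<1/n$ for which the quotient in \eqref{eq:Do} at $(\chi_n)_\#\mu$ exceeds $\ip{\zeta_n,w}-1/n$. This is also the quotient at $\mu$ associated with $\phi_n\circ\chi_n\to\id$. Hence $\ip{\zeta,w}\le D^\circ(w)$.

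The bound in iv) follows from i) and Lemma~\ref{lem:unif}. For measurability it suffices to take $w\in\cD$. Then \eqref{eq:Do} is the limit in $n$ of a supremum over $V_n\times(0,1/n)$. For $n$ large, independently of $t$, the quotient is continuous on this set when $V_n$ carries the metric of the separable space $E$. So the supremum can be taken over a countable set independent of $t$. Each quotient is measurable in $t$ because $L$ is Borel.
\end{proof}

\subsection{Relation with the Clarke subdifferential}

Let $\cG$ be $K$-Lipschitz near $\mu$. The generalized derivative $D\cG(\mu)$ of \cite{UT} is obtained from \eqref{eq:Do} by replacing $\phi_\#\mu$ with an arbitrary $\nu\to\mu$. It extends to a $K$-Lipschitz function on $L^2_\mu$ \cite[Proposition 4.4]{UT}, and $\partial_C\cG(\mu)$ is the set of $\xi\in L^2_\mu$ lying below it.

\begin{proposition}\label{prop:clarke}
If $\cG$ is $K$-Lipschitz near $\mu$, then $\po\cG(\mu)\subset\{\xi\mu:\ \xi\in\partial_C\cG(\mu)\cap\Tan_\mu\}$.
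\end{proposition}

\begin{proof}
Since $D^\circ\cG(\mu)(w)\le D\cG(\mu)(w)\le K\|w\|_\mu$, each orbital subgradient equals $\xi\mu$ with $\xi\in\partial_C\cG(\mu)$.

Let $\Pi_\nu$ be the orthogonal projection onto $\Tan_\nu$, and fix $w\in\cD$. For $\nu=\phi_\#\mu$ and $w_\phi=(D\phi)^{-1}(w\circ\phi)$ we have $\int w\cdot\nabla\varphi\,d\nu=\int w_\phi\cdot\nabla(\varphi\circ\phi)\,d\mu$ for all $\varphi\in C^1_c$. Therefore
\[
\|\Pi_\nu w\|_\nu\le\|D\phi\|_\infty\|\Pi_\mu w_\phi\|_\mu\longrightarrow\|\Pi_\mu w\|_\mu\qquad\text{as }\phi\to\id .
\]
Let $e^{sw}$ be the flow of $w$. The curve $\nu_s=(e^{sw}\circ\phi)_\#\mu$ solves the continuity equation with velocity $w$. By \cite[Theorem 8.3.1 and Proposition 8.4.5]{AGS}, it is absolutely continuous with metric derivative $\|\Pi_{\nu_s}w\|_{\nu_s}$ for a.e.\ $s$. Since $e^{sw}\circ\phi\to\id$ and $e^{sw}=\id+sw+O(s^2)$ uniformly, we obtain $D^\circ\cG(\mu)(w)\le K\|\Pi_\mu w\|_\mu$. By density, $\int\xi\cdot w\,d\mu\le K\|\Pi_\mu w\|_\mu$ for all $w\in L^2_\mu$. Hence $\xi\in\Tan_\mu$.
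\end{proof}

The inclusion can be strict. On $\sP_2(\R)$, let $\cG$ be the minimum of the standard deviation and the absolute value of the mean. It vanishes on Dirac masses, so $\po\cG(\delta_0)=\{0\}$, whereas $\partial_C\cG(\delta_0)=[-1,1]$.

\subsection{Discontinuous functionals of finite order}

For a density $\rho$, put $\bar\rho(x)=\lim_{\eps\searrow0}\operatorname{ess\,sup}_{B(x,\eps)}\rho$. In each item below, $r$ is assumed to exceed the stated order.

\begin{proposition}\label{prop:ex}
\begin{enumerate}[i)]
\item The entropy $\Ent(\rho\,dx)=\int\rho\log\rho$ has order $1$ wherever it is finite, and $\po\Ent(\rho\,dx)=\{\nabla\rho\}$.
\item The functional $\rho\,dx\mapsto\|\rho\|_\infty$ has order $1$ at every bounded density tending to $0$ at infinity. Its orbital subgradients have the form $\|\rho\|_\infty\nabla\pi$, with $\pi$ a probability measure on the compact set $\{\bar\rho=\|\rho\|_\infty\}$.
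\item At compactly supported measures where they are finite, the energies $\int\rho^q$ $(q>1)$ and $\iint|x-y|^{-c}\,d\mu\,d\mu$ $(c>0)$ have order $1$, and the Fisher information $4\int|\nabla\sqrt\rho|^2$ has order $2$.
\item Every functional that is Lipschitz for the total variation norm has order $1$ at compactly supported densities in $BV(\R^d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\phi\in\Diff_M$, the Jacobian $J_\phi=|\det D\phi|$ takes values in $[M^{-d},M^d]$, and $\phi_\#\mu$ has density $(\rho/J_\phi)\circ\phi^{-1}$. Also $|J_\phi-J_\psi|\le C_M\,\omega\,\|\phi-\psi\|_1$.

i) We have $\Ent(\phi_\#\mu)=\Ent(\mu)-\int\log J_\phi\,d\mu$, which gives \eqref{eq:order}. The quotient in \eqref{eq:Do} tends to $-\int\dv w\,d\mu$.

ii) The function $\bar\rho$ is upper semicontinuous, and the value at $\phi_\#\mu$ is $\max\bar\rho/J_\phi$. This maximum is attained in the compact set $\{\bar\rho\ge M^{-2d}\|\rho\|_\infty\}$, which gives \eqref{eq:order}. Let $\phi_n\to\id$ and $s_n\searrow0$, and let $x_n$ be a maximum point for $(\id+s_nw)\circ\phi_n$. The quotient in \eqref{eq:Do} is at most
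\[
\frac{\bar\rho(x_n)}{J_{\phi_n}(x_n)}\cdot\frac{\det\big(I+s_nDw(\phi_n(x_n))\big)^{-1}-1}{s_n}.
\]
The Jacobians tend to $1$ uniformly. So $\bar\rho(x_n)\to\|\rho\|_\infty$, and the cluster points of $(x_n)$ lie in $Z=\{\bar\rho=\|\rho\|_\infty\}$. Hence \eqref{eq:Do} is at most $\|\rho\|_\infty\max_Z(-\dv w)$. This is the support function of the convex weak-$\star$ compact set in the statement.

iii) Let $K$ be a closed ball containing $\supp\mu$ in its interior. The three values at $\phi_\#\mu$ are
\[
\int\rho^qJ_\phi^{1-q},\qquad\iint\Big(\frac{|\phi(x)-\phi(y)|}{|x-y|}\Big)^{-c}\frac{d\mu\,d\mu}{|x-y|^c},\qquad\int\big|(D\phi)^{-\top}\big(2\nabla\sqrt\rho-\sqrt\rho\,\nabla\log J_\phi\big)\big|^2 .
\]
The ratio in the second integral lies in $[1/M,M]$, and it changes by at most $\sup_K|D\phi-D\psi|$ when $\phi$ is replaced by $\psi$. The first integrand is Lipschitz in $D\phi$ with constant $C_M\rho^q$. The third is Lipschitz in $(D\phi,D^2\phi)$ with constant $C_M(\rho+|\nabla\sqrt\rho|^2)$.

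iv) Let $\phi_\tau=\psi+\tau(\phi-\psi)$. If $\delta$ is small, then $|D\phi_\tau-I|\le1/2$ on $K$. For $\varphi\in C^1_c$ with $|\varphi|\le1$,
\[
\int\varphi\,d(\phi_\#\mu-\psi_\#\mu)=\int_0^1\!\!\int_K\nabla(\varphi\circ\phi_\tau)\cdot(D\phi_\tau)^{-1}(\phi-\psi)\,\rho\,dx\,d\tau .
\]
An integration by parts bounds this by $C_M\|\rho\|_{BV}\|\phi-\psi\|_1$, because $|D^2\phi_\tau|\le M$.
\end{proof}

\section{Bounded variation along smooth flows}\label{sec:BV}

\begin{theorem}[Automatic finite order]\label{thm:auto}
Let $r=\infty$ and let $\mu$ have compact support. A family $(\cG_i)$ with bounded variation along smooth flows from $\mu$ has finite order at $\mu$.
\end{theorem}

\begin{proof}
Let $K$ be a closed ball containing $\supp\mu$ in its interior. Let $\mathcal C$ be the convex set of $z\in\cD$ supported in $K$ with $|z|_1\le1/2$. For $z\in\mathcal C$, the map $\id+z$ is a diffeomorphism equal to the identity outside $K$. Put $G_i(z)=\cG_i((\id+z)_\#\mu)$.

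Consider a continuous path $(z_s)_{s\in[0,1]}$ in $\mathcal C$ with $z_0=0$, piecewise affine on compact subintervals of $[0,1)$, and such that
\begin{equation}\label{eq:path}
\sup_s|\dot z_s|_j<\infty\qquad\text{for every }j.
\end{equation}
Then $\id+z_s$ is the flow of the smooth drift $\dot z_s\circ(\id+z_s)^{-1}$. Hence the functions $s\mapsto G_i(z_s)$ are finite, with uniformly bounded variations. Taking segments shows that each $G_i$ is finite on $\mathcal C$.

We claim that for some $k\ge1$,
\begin{equation}\label{eq:claim}
|G_i(y)-G_i(y')|\le k2^k|y-y'|_k\qquad\text{for all $i$ and all $y,y'\in\mathcal C$ with }|y|_k,|y'|_k\le2^{-k}.
\end{equation}
Otherwise, for each $n\ge1$ there are $i_n,y_n,y_n'$ violating \eqref{eq:claim} with $k=n$. Let $d_n=|y_n-y_n'|_n\in(0,2^{1-n}]$ and $N_n=\lceil2^{-n}/d_n\rceil$, so that $2^{-n}\le N_nd_n\le3\cdot2^{-n}$. Consider the polygonal loop which goes from $0$ to $y_n$, makes $N_n$ round trips to $y_n'$, and returns to $0$. Its length for $|\cdot|_n$ is at most $8\cdot2^{-n}$. Run through it at constant $|\cdot|_n$-speed during the interval $[1-2^{1-n},1-2^{-n}]$, and set $z_1=0$.

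On the loops with $n\ge j$ we have $|\dot z_s|_j\le8$, and the other loops consist of finitely many segments. So \eqref{eq:path} holds. However, the variation of $G_{i_n}(z_s)$ on the $n$-th loop is at least $N_n\,n2^nd_n\ge n$. This contradiction proves \eqref{eq:claim}.

Finally, take a smooth cut-off $\chi$ supported in $K$ and equal to $1$ on $\supp\mu$. Then $|\chi w|_k\le C\|w\|_k$, and $\cG_i(\phi_\#\mu)=G_i(\chi(\phi-\id))$ when $\|\phi-\id\|_k$ is small. Thus \eqref{eq:claim} implies \eqref{eq:order}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BV}]
Each $\mu_\tau^*$ has compact support. Theorem~\ref{thm:auto} yields Assumptions~\ref{A2} and~\ref{A3}.ii), so Theorem~\ref{thm:main} applies. The last assertion is proved in Example~\ref{ex:holder}.
\end{proof}

\section{Pontryagin maximum principle}\label{sec:PMP}

By Lemma~\ref{lem:unif}, we can fix a common order $k$, with constants uniform in time. By Proposition~\ref{prop:sub}, it suffices to prove Theorem~\ref{thm:main} for given majorants $\Sigma_\cJ$ and $\Sigma_L(t)$. The function $t\mapsto g(\mu_t^*)$ is continuous by \eqref{eq:order} and \eqref{eq:flow}. Therefore, by Proposition~\ref{prop:sub},
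\[
\mathcal N=\{(t,\zeta):\ g(\mu_t^*)=0,\ \zeta\in\po g(\mu^*_t)\}
\]
is compact and metrizable when $E^*$ carries the weak-$\star$ topology.

\subsection{Diffuse perturbations}

Put $F_t(u,X)=f[X_\#\mu_0](t,u,X(\cdot))$. Let $\mathcal V$ be the set of admissible controls $v$ for which $L(t,v_t,\mu^*_t)$ is integrable. For $v\in\mathcal V$ set
\[
\Delta^vF_t=F_t(v_t,\Phi_t)-F_t(u^*_t,\Phi_t),\qquad\Delta^vL_t=L(t,v_t,\mu_t^*)-L(t,u^*_t,\mu^*_t).
\]
By Lemma~\ref{lem:F}, the equation $\Psi_t=\int_0^t(A_\tau\Psi_\tau+\Delta^vF_\tau)\,d\tau$ has a unique solution $\Psi^v\in C([0,T];E)$. The variation generated by $v$ is
\[
z^v=\Big(\int_0^T\Delta^vL_t\,dt,\ \big(\Psi^v_t\circ\Phi_t^{-1}\big)_{t}\Big)\in\mathcal Z:=\R\times C([0,T];E).
\]
The next result, proved in Appendix~\ref{app:diff}, realizes convex combinations of these variations by true controls.

\begin{proposition}[Linearization]\label{prop:diff}
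Let $v^1,\dots,v^N\in\mathcal V$, let $\Theta$ be the set of probability vectors in $\R^N$, and put $\bar\ell(t)=\ell^*(t)+\sum_j\ell(t,v^j_t)$. There are constants $C,M$ and, for $s\in(0,1)$ and $\theta\in\Theta$, disjoint Borel sets $I_1,\dots,I_N\subset[0,T]$ with the following properties. Let $u^{s,\theta}$ equal $v^j$ on $I_j$ and $u^*$ outside $I=\bigcup_jI_j$, and let $\Phi^{s,\theta}$ be its flow. Then:
\begin{enumerate}[i)]
\item $\Phi^{s,\theta}_t\in\Diff_M$, $\int_I\bar\ell\le Cs$ and $\sup_t\|\Phi^{s,\theta}_t-\Phi_t\|\le Cs$;
\item for fixed $s$, the map $\theta\mapsto\Phi^{s,\theta}_T\in E$ is continuous;
\item $\big|\int_{I_j}\Delta^{v^j}L-s\theta_j\int_0^T\Delta^{v^j}L\big|\le s^2$;
\item if $s_n\searrow0$ and $\theta^n\to\theta$, then $(\Phi^{s_n,\theta^n}-\Phi)/s_n\to\sum_j\theta_j\Psi^{v^j}$ in $C([0,T];E)$.
\end{enumerate}
\end{proposition}

For $z=(\beta,w)\in\mathcal Z$ define the continuous sublinear functionals
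\begin{gather*}
q_0(z)=\beta+\sigma_{\Sigma_\cJ}(w_T)+\int_0^T\sigma_{\Sigma_L(t)}(w_t)\,dt,\\
q_g(z)=\max_{(t,\zeta)\in\mathcal N}\ip{\zeta,w_t},\qquad q_i^\pm(z)=\sigma_{\po h_i(\mu^*_T)}(\pm w_T).
\end{gather*}
If $\mathcal N$ is empty, $q_g$ is omitted from what follows and $\lambda=0$.

\begin{proposition}[Upper expansions]\label{prop:exp}
Let $s_n\searrow0$, $\theta^n\to\theta$ and $z=(\beta,w)=\sum_j\theta_jz^{v^j}$. Write $u^n=u^{s_n,\theta^n}$ and let $\mu^n$ be its trajectory. Then $J(u^n)$ is finite for large $n$, and
\begin{gather}
\limsup_n\frac{J(u^n)-J(u^*)}{s_n}\le q_0(z),\qquad\limsup_n\frac{\pm h_i(\mu^n_T)}{s_n}\le q_i^\pm(z),\label{eq:e1}\\
\limsup_n\frac{g(\mu^n_{t_n})-g(\mu^*_{t_n})}{s_n}\le\sigma_{\po g(\mu^*_t)}(w_t)\qquad\text{whenever }t_n\to t.\label{eq:e2}
\end{gather}
\end{proposition}

\begin{proof}
Let $\phi^n_t=\Phi_t^{s_n,\theta^n}\circ\Phi_t^{-1}$. These maps lie in a single set $\Diff_{M'}$ and satisfy $\mu^n_t=(\phi^n_t)_\#\mu^*_t$. Moreover $(\phi^n_t-\id)/s_n\to w_t$ in $E$, uniformly in $t$. For $w'\in\cD$ and large $n$, \eqref{eq:order} gives
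\[
g(\mu^n_{t_n})\le g\big((\id+s_nw')_\#\mu^*_{t_n}\big)+Cs_n\big(\|w_t-w'\|+o(1)\big),
\]
with $C$ independent of $w'$. The measure $\mu^*_{t_n}$ is the image of $\mu_t^*$ under $\Phi_{t_n}\circ\Phi_t^{-1}\to\id$. So the left side of \eqref{eq:e2} is at most $D^\circ g(\mu^*_t)(w')+C\|w_t-w'\|$. Letting $w'\to w_t$ proves \eqref{eq:e2}.

When $t_n=t$, this argument uses only the majorant property. It thus applies to $\cJ$, to $L(t,u^*_t,\cdot)$, and, by Proposition~\ref{prop:sub}.ii), to $\pm h_i$.

For large $n$ and all $(t,u)$, we have $|L(t,u,\mu^n_t)-L(t,u,\mu_t^*)|\le Cs_n\ell(t,u)$. Hence the running cost of $u^n$ is integrable, and its increment equals
\[
\int_0^T\big(L(t,u^*_t,\mu^n_t)-L(t,u^*_t,\mu^*_t)\big)\,dt+\sum_j\int_{I_j}\Delta^{v^j}L+O\Big(s_n\int_I\bar\ell\Big).
\]
The last two terms add up to $s_n\beta+o(s_n)$. After division by $s_n$, the first integrand is dominated by $C\ell^*$. Fatou's lemma for upper limits now gives \eqref{eq:e1}.
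\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal K\subset\mathcal Z$ be the convex hull of $\{z^v:v\in\mathcal V\}$. For a sign vector $e\in\{\pm1\}^m$ put
\[
Q_e=\max\{q_0,q_g,q_1^{e_1},\dots,q_m^{e_m}\}.
\]

\noindent{\bf Step 1} (A primal inequality). We show that $Q_e\ge0$ on $\mathcal K$ for at least one $e$.

Suppose instead that for every $e$ there is $z_e\in\mathcal K$ with $Q_e(z_e)<0$. Choose $v^1,\dots,v^N$ and $\theta^e\in\Theta$ such that $z_e=\sum_j\theta^e_jz^{v^j}$ for all $e$. For $y\in[-1,1]^m$, which is a single point if $m=0$, define
\[
\theta(y)=\sum_e\Big(\prod_{i=1}^m\frac{1+e_iy_i}2\Big)\theta^e\in\Theta,\qquad z(y)=\sum_j\theta_j(y)z^{v^j}.
\]
By convexity, $q_0(z(y))<0$ and $q_g(z(y))<0$ on the whole cube. On the face $y_i=\pm1$ only the vectors with $e_i=\pm1$ contribute, so $q_i^\pm(z(y))<0$ there.

Let $\mu^{s,y}$ be the trajectory of $u^{s,\theta(y)}$. For small $s$, the map $y\mapsto(h_i(\mu^{s,y}_T))_i$ is continuous, by \eqref{eq:order} and Proposition~\ref{prop:diff}. For small $s$ it also satisfies
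\[
y_i\,h_i(\mu^{s,y}_T)<0\qquad\text{whenever }|y_i|=1.
\]
Indeed, a violation along some $s_n\searrow0$ would give a convergent sequence in one face, contradicting \eqref{eq:e1}. By the Poincar\'e--Miranda theorem, a continuous map with these boundary signs has a zero $y^s$.

Take $s_n\searrow0$ with $y^{s_n}\to y$. Let $(u^n,\mu^n)$ be the corresponding controls and trajectories, and write $z(y)=(\beta,w)$. The terminal constraints hold for every $n$.

The state constraint holds for large $n$. Otherwise $g(\mu^n_{t_n})>0$ along a subsequence with $t_n\to t$. Since $g(\mu^n_{t_n})\le g(\mu^*_{t_n})+Cs_n$, we get $g(\mu_t^*)=0$. Then \eqref{eq:e2} gives $0\le\sigma_{\po g(\mu^*_t)}(w_t)\le q_g(z(y))<0$, which is impossible.

Thus $u^n$ is feasible for large $n$, and $J(u^n)<J(u^*)$ by \eqref{eq:e1}. As $\int_I\bar\ell\le Cs_n\to0$, this contradicts local minimality.

\medskip
\noindent{\bf Step 2} (Separation). Fix $e$ as in Step 1. By the Mazur--Orlicz form of the Hahn--Banach theorem, there is a linear form $\Lambda\le Q_e$ on $\mathcal Z$ with $\Lambda\ge0$ on $\mathcal K$.

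The linear forms below a continuous sublinear functional form a convex weak-$\star$ compact set. The convex hull of finitely many such sets is again compact, and its support function is the maximum of theirs. Hence
\[
\Lambda=\alpha\Lambda_0+\alpha_g\Lambda_g+\sum_i\alpha_i\Lambda_i,\qquad\Lambda_0\le q_0,\quad\Lambda_g\le q_g,\quad\Lambda_i\le q_i^{e_i},
\]
with non-negative coefficients of sum $1$.

\medskip
\noindent{\bf Step 3} (Identification of the multipliers). The form $\Lambda_i$ depends only on $w_T$, so $\Lambda_i(z)=e_i\ip{\zeta_i,w_T}$ with $\zeta_i\in\po h_i(\mu^*_T)$. Put $\eta_i=e_i\alpha_i$.

Embed $\mathcal Z$ into $\R\times E\times L^1(\ell^*dt;E)$ by $(\beta,w)\mapsto(\beta,w_T,w)$. The formula for $q_0$ defines a continuous sublinear functional on this product, and $\Lambda_0$ extends to a linear form below it. Since $E$ is separable, the continuous linear forms on $L^1(\ell^*dt;E)$ are given by $w\mapsto\int\ip{\zeta(t),w_t}\,dt$, with $\zeta$ weak-$\star$ measurable and $\|\zeta(t)\|\le C\ell^*(t)$. Thus
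\[
\Lambda_0(z)=\beta+\ip{\zeta_\cJ,w_T}+\int_0^T\ip{\zeta_L(t),w_t}\,dt,\qquad\zeta_\cJ\in\Sigma_\cJ .
\]
Testing the extension on $(0,0,\mathbf 1_Bw')$, for measurable $B$ and for $w'$ in a countable dense subset of $E$, gives $\zeta_L(t)\in\Sigma_L(t)$ a.e.

Define $\iota:\mathcal Z\to C(\mathcal N)$ by $\iota(z)(t,\zeta)=\ip{\zeta,w_t}$. Since $\Lambda_g(z)\le\max\iota(z)$, the form $\Lambda_g$ factors through $\iota$ and extends to a linear form on $C(\mathcal N)$ bounded above by the maximum. Such a form is a probability measure on $\mathcal N$. Disintegrate it with respect to $t$. Let $\lambda$ be $\alpha_g$ times its first marginal, and let $\zeta_g(t)$ be the barycentre of the conditional measure. Then $\zeta_g(t)\in\po g(\mu^*_t)$ for $\lambda$-a.e.\ $t$, by convexity and compactness.

Non-triviality and complementary slackness now hold, and
\begin{equation}\label{eq:Lam}
\Lambda(\beta,w)=\alpha\beta+\Big\langle\alpha\zeta_\cJ+\sum_i\eta_i\zeta_i,w_T\Big\rangle+\alpha\int_0^T\ip{\zeta_L(t),w_t}\,dt+\int_{[0,T]}\ip{\zeta_g(t),w_t}\,\lambda(dt).
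\end{equation}

\noindent{\bf Step 4} (Maximization of the Hamiltonian). Let $P$ be the solution of the adjoint equation given by Proposition~\ref{prop:adj}, with source $Y\mathfrak n=\alpha\Phi_t^\flat\zeta_L\,dt+\Phi^\flat_t\zeta_g\,\lambda$. Apply the duality formula \eqref{eq:dual} to $W=\Psi^v$. Together with \eqref{eq:Lam}, it gives
\[
0\le\Lambda(z^v)=\int_0^T\big(H(t,u^*_t,P_t,\alpha)-H(t,v_t,P_t,\alpha)\big)\,dt\qquad\text{for all }v\in\mathcal V.
\]
Fix $u\in U$. If $B$ is a measurable subset of $\{t:\ell(t,u)+|L(t,u,\mu^*_t)|\le n\}$, the control equal to $u$ on $B$ and to $u^*$ elsewhere belongs to $\mathcal V$. Hence $H(t,u,P_t,\alpha)\le H(t,u^*_t,P_t,\alpha)$ for a.e.\ $t$. Outside one null set, this holds for all $u$ in a countable dense subset of $U$. It extends to all of $U$ because $H$ is continuous in $u$, by Lemma~\ref{lem:F} and Assumption~\ref{A3}.i). \qed

\subsection{Proofs of the corollaries}

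\begin{proof}[Proof of Corollary~\ref{cor:cong}]
By Proposition~\ref{prop:ex}.ii), $g$ has order $1$ at each $\mu^*_t$, and $\zeta_g(t)=\nabla\pi_t$ for a probability measure $\pi_t$ on $\{\bar\rho_t=1\}$. These sets lie in one compact set $K$, because $\bar\rho_t\circ\Phi_t=\bar\rho_0/J_{\Phi_t}$. The map $\pi\mapsto\nabla\pi$ is a continuous injection of the compact space of probability measures on $K$ into $E^*$ with its weak-$\star$ topology. Hence $t\mapsto\pi_t$ is measurable, and we set $\pi=\lambda(dt)\,\pi_t(dx)$.

Let $w$ be a smooth compactly supported field on $[0,T]\times\R^d$ with $w_0=0$. Formula \eqref{eq:dual} for $W_t=w_t\circ\Phi_t$ reads
\[
\int_0^T\ip{p_t,\partial_tw+(D_xw)b-(D_xb)w-Bw}\,dt=\ip{p_T,w_T}-\alpha\int_0^T\ip{\zeta_L,w}\,dt+\int\dv w\,d\pi .
\]
Fields supported in $(0,T)\times\R^d$ give the equation.

Suppose that $\alpha=0$ and $p_t=0$ a.e. Then $p_T=0$, and a field with $w_t(x)=tx$ near $K$ gives $\int t\,d\pi=0$. So $\pi$, which has mass $1$, is concentrated on $\{t=0\}$. This is impossible if $\|\rho_0\|_\infty<1$.
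\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
The data have order $0$ and $L$ is jointly continuous, so Theorem~\ref{thm:main} applies. Part a) is Proposition~\ref{prop:clarke}.

b) The map $F_t(u_t^*,\cdot)$ is $2c_0\ell^*(t)$-Lipschitz on $L^2_{\mu_0}$. By \eqref{eq:gat}, $A_t$ extends to that space with norm at most $2c_0\ell^*(t)$. So the evolution operator $\mathsf R$ of Appendix~\ref{app:adj} is bounded on $L^2_{\mu_0}$ as well. By a), the sources are bounded in $L^2_{\mu_0}$. Formula \eqref{eq:P} then shows that $P_t=P^*_t\mu_0$ with $P^*$ bounded in $L^2_{\mu_0}$, and the adjoint equation gives $P^*\in BV([0,T];L^2_{\mu_0})$.

Let $Z\in L^2_{\mu_0}$ be orthogonal to $\Tan_{\mu_0}$, and put $W_t=(D\Phi_t)Z$. Then
\[
\int(\xi\circ\Phi_t)\cdot W_t\,d\mu_0=0\qquad\text{for all }\xi\in\Tan_{\mu^*_t},
\]
since for $\xi=\nabla\varphi$ the integrand is $\nabla(\varphi\circ\Phi_t)\cdot Z$. The rows of $\nabla_\mu f$ define orbital subgradients of Lipschitz functionals, so they are tangent. Hence the non-local term of $A_tW_t$ vanishes, and $W_t=\mathsf R(t,\tau)W_\tau$.

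The sources are tangent too, so \eqref{eq:P} gives $\int P^*_\tau\cdot W_\tau\,d\mu_0=0$. As $Z$ is arbitrary, $(D\Phi_\tau)^\top P^*_\tau$ is a limit of gradients $\nabla\varphi_n$ in $L^2_{\mu_0}$. Therefore $P^*_\tau\circ\Phi_\tau^{-1}=\lim_n\nabla(\varphi_n\circ\Phi_\tau^{-1})$ is tangent.

c) Let $\zeta=2(\id-\mathcal B[\gamma])\mu_T^*$. We have $\cJ((\id+sw)_\#\mu^*_T)\le\int|x+sw(x)-y|^2\,d\gamma$, with equality at $s=0$. So $\{\zeta\}$ is a majorant of $\cJ$. The same inequality gives $-\zeta\in\po(-\cJ)(\mu_T^*)$. Hence $\zeta\in\po\cJ(\mu^*_T)$, and a) and b) remain valid for this choice.
\end{proof}

\appendix

\section{Sharpness of the results}\label{app:ex}

In these examples $T=1$, $m=0$, $g\equiv-1$ and $\ell\equiv1$.

\begin{example}[The co-state need not be a measure]\label{ex:ent}
Let $d=1$, $r=2$ and $\mu_0=\rho_0\,dx$, with $\rho_0$ bounded, compactly supported and not in $BV(\R)$. Let $U$ be the unit ball of $(C^2_0(\R),|\cdot|_2)$, and set
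\[
f(u,x)=u(x),\qquad L(u)=\int u'\,d\mu_0+|u|_2^2,\qquad\cJ=\Ent .
\]
We have $\log(\Phi_1^u)'=\int_0^1u_t'\circ\Phi^u_t\,dt$ and $|\Phi^u_t(x)-x|\le\int_0^1|u_\tau|_2\,d\tau$. Therefore
\[
J(u)-J(0)=\int_0^1\!\!\int(u_t'-u_t'\circ\Phi^u_t)\,d\mu_0\,dt+\int_0^1|u_t|^2_2\,dt\ge-\Big(\int_0^1|u_t|_2\,dt\Big)^2+\int_0^1|u_t|_2^2\,dt\ge0 .
\]
So $u^*=0$ is optimal. The maximization condition reads $\ip{P_t,u}\le\alpha L(u)$ for all $u\in U$, and it forces $P_t=-\alpha\rho_0'$. No pair $(\alpha,P_t)\ne0$ with $P_t$ a measure satisfies it, whatever subdifferential is used.
\end{example}

\begin{example}[Failure for H\"older costs]\label{ex:holder}
Given $p>1$, fix $\kappa\in(1/2,1)$ with $\kappa\ge1/p$. Let $d=1$, let $\mu_0$ be the Lebesgue measure on $[0,1]$, and put $\cJ=\dW(\cdot,\mu_0)^\kappa$. This cost is $\kappa$-H\"older on $\sP_2(\R)$, so it has finite $p$-variation along smooth flows.

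Orthonormalize the functions $x^je^{-x^2}$, $j\ge0$, in $L^2(0,1)$ to obtain functions $(e_n)_{n\ge1}$ on $\R$. Their span is dense in the Schwartz space, hence in every $E_k$. Put $a_n=n|e_n|_n$, and choose $\eps_n\in(0,1]$ with $\eps_n|e_n|_n\le1$ and $\sum_na_n\eps_n^{1-\kappa}\le1$. On $U=\{1,2,\dots\}\times[-1,1]$ define
\[
f\big((n,\tau),x\big)=\tau\eps_ne_n(x),\qquad L(n,\tau)=\tau\eps_na_n+|\tau|^{2\kappa}.
\]
Assumptions~\ref{A1} and~\ref{A3} hold with $r=\infty$.

For a control $(n_t,\tau_t)$ let $c_n=\eps_n\int_{\{n_t=n\}}\tau_t\,dt$. Since $|f|\le|\tau|$ and $|\partial_xf|\le|\tau|$,
\[
\Big\|\Phi^u_1-\id-\sum_nc_ne_n\Big\|_\infty\le\Big(\int_0^1|\tau_t|\,dt\Big)^2=:R .
\]
The map $\Phi^u_1$ is increasing, so $\dW(\mu^u_1,\mu_0)=\|\Phi^u_1-\id\|_{L^2(0,1)}$. Thus $|c_n|\le\min\{\eps_n,\ \dW(\mu^u_1,\mu_0)+R\}$. Using Jensen's inequality in the last step, we get
\[
\sum_na_n|c_n|\le\big(\dW(\mu_1^u,\mu_0)+R\big)^\kappa\le\cJ(\mu_1^u)+\int_0^1|\tau_t|^{2\kappa}\,dt .
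\]
Hence $J(u)\ge0$, and $u^*\equiv(1,0)$ is a global minimizer.

Suppose that $\alpha\ge0$ and $P\in E_k^*$ satisfy the maximization condition at some time. Since $2\kappa>1$, letting $\tau\to0^\pm$ gives $\ip{P,e_n}=\alpha a_n$ for all $n$. For $n\ge k$, the left side is at most $\|P\|\,|e_n|_n=\|P\|a_n/n$. So $\alpha=0$, and then $P=0$ by density. The PMP therefore fails for every $k$, even in abnormal form.
\end{example}

\begin{example}[All optimal plans carry information]\label{ex:plan}
Let $d=2$, $\mu_0=\frac12(\delta_{(1,0)}+\delta_{(-1,0)})$, and let $\hat\mu$ be its image under the rotation $x\mapsto x^\perp$. Take $U=[-1,1]$, $L=0$, $\cJ=\dW^2(\cdot,\hat\mu)$ and $f=u\,\chi(x)\,x^\perp$, where $\chi\in C_c^\infty$ equals $1$ near the unit circle. The control $u\equiv0$ maximizes the cost, and every plan from $\mu_0$ to $\hat\mu$ is optimal. The product plan gives $H\equiv0$, so $u\equiv0$ satisfies the conclusion of \cite[Theorem 2.1]{UT} with $\alpha=1$. The plan induced by the rotation gives $H=2u$, so Corollary~\ref{cor:lip}.c) excludes this control.
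\end{example}

\section{Diffuse perturbations}\label{app:diff}

\begin{lemma}\label{lem:F}
For a.e.\ $t$, all $u\in U$ and all $X,Y\in\Diff_M$,
\begin{equation}\label{eq:F}
\|F_t(u,X)\|\le C_M\ell(t,u),\qquad\|F_t(u,X)-F_t(u,Y)\|\le C_M\ell(t,u)\|X-Y\| .
\end{equation}
The $E$-valued map $F_t(u,X)$ is measurable in $t$ and continuous in $u$. The operators $A_t$ are strongly measurable in $t$ and satisfy $\|A_tW\|\le C\ell^*(t)\|W\|$ on $E$. For a.e.\ $t$ and all $W\in\cD$,
\begin{equation}\label{eq:gat}
\frac{F_t(u_t^*,\Phi_t+sW)-F_t(u^*_t,\Phi_t)}s\longrightarrow A_tW\quad\text{in $E$ as }s\searrow0 .
\end{equation}
\end{lemma}

\begin{proof}
For $1\le|a|\le k+1$, the derivative $\partial^aF_t(u,X)$ is a sum of terms $f_c[X_\#\mu_0](t,u,X)$ with $1\le|c|\le|a|$, each multiplied by derivatives of $X$ of orders between $1$ and $|a|$. By Assumption~\ref{A1}.i), these $f_c$ are bounded by $C\ell$, and they are $C\ell$-Lipschitz when $|c|\le k$. So for $0\le|a|\le k$ we have $|\partial^aF_t(u,X)(x)|\le C_M\ell(t,u)(1+|x|)$ and
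\begin{equation}\label{eq:pt}
\big|\partial^a\big(F_t(u,X)-F_t(u,Y)\big)(x)\big|\le C_M\ell(t,u)\Big(\max_{|c|\le k}|\partial^c(X-Y)(x)|+\|X-Y\|_{\mu_0}\Big).
\end{equation}
This proves \eqref{eq:F}. If $u_n\to u$, then $F_t(u_n,X)$ converges pointwise and is bounded in $C^{k+1}_{\rm loc}$. It converges in $E$ by the Arzel\`a--Ascoli theorem and Lemma~\ref{lem:comp}.i). Measurability in $t$ holds because countably many point evaluations separate the Polish space $E$, and therefore generate its Borel sets.

Fix $t$ and $W\in\cD$, and omit $(t,u^*_t)$ from the notation. Let $X_s=\Phi_t+sW$ and $\nu_s=(X_s)_\#\mu_0$. If $\Phi_t\in\Diff_M$ for all $t$, then $X_s\in\Diff_{2M}$ for $s$ small, uniformly in $t$. The quotient in \eqref{eq:gat} equals
\[
\Big(\int_0^1D_xf[\nu_0](X_{\tau s})\,d\tau\Big)W+G_s\circ X_s,\qquad G_s=\frac{f[\nu_s]-f[\nu_0]}s .
\]
The first term converges in $C^k_{\rm loc}$ because $D_xf[\nu_0]$ is $C^k$. For $|a|\le k$,
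\[
\partial^aG_s(x)=\int_0^1\!\!\int\nabla_\mu f_a[\nu_{\tau s}](x)(X_{\tau s}(y))\,W(y)\,d\mu_0(y)\,d\tau .
\]
This converges locally uniformly in $x$, by Assumption~\ref{A1}.ii) and the compactness of $\supp W$. So the quotient converges to $A_tW$ in $C^k_{\rm loc}$. By \eqref{eq:pt} and Lemma~\ref{lem:comp}.i), it converges in $E$.

The bound on $A_tW$ and its measurability follow for $W\in\cD$, and extend to $E$ by density. Formula \eqref{eq:A} persists, since convergence in $E$ implies convergence pointwise and in $L^2_{\mu_0}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
Divide $[0,T]$ into $n$ equal cells. At the start of each cell, place consecutive half-open intervals of lengths $s\theta_1T/n,\dots,s\theta_NT/n$. Let $I_j$ be the union of the $j$-th intervals. For every Bochner integrable function $\varphi$,
\begin{equation}\label{eq:chat}
\sup_{t,\theta,j}\Big\|\int_0^t(\mathbf 1_{I_j}-s\theta_j)\,\varphi\,d\tau\Big\|\longrightarrow0\qquad\text{as }n\to\infty .
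\end{equation}
Indeed, $\mathbf 1_{I_j}-s\theta_j$ is bounded by $1$ and has zero mean on each cell. So \eqref{eq:chat} holds for step functions, and then for all $\varphi$ by density. Choose $n=n(s)$ such that the supremum is at most $s^2$ for $\bar\ell$ and for all the $\Delta^{v^j}F$ and $\Delta^{v^j}L$. This gives iii) and $\int_I\bar\ell\le Cs$.

Let $u,u'$ be controls with $\ell(t,u_t),\ell(t,u'_t)\le\bar\ell(t)$. By \eqref{eq:flow}, their flows lie in a fixed set $\Diff_M$. We have $\Phi^u_t=\id+\int_0^tF_\tau(u_\tau,\Phi^u_\tau)\,d\tau$ in $E$, and likewise for $u'$. Hence \eqref{eq:F} and Gr\"onwall's lemma give
\[
\sup_t\|\Phi^u_t-\Phi^{u'}_t\|\le C\int_{\{u\ne u'\}}\bar\ell .
\]
This proves i). It also proves ii), since the endpoints of the intervals depend continuously on $\theta$.

For iv), write $\Phi^n=\Phi^{s_n,\theta^n}$, $\Psi=\sum_j\theta_j\Psi^{v^j}$, $F^*_t=F_t(u^*_t,\cdot)$ and $r^n=(\Phi^n-\Phi)/s_n-\Psi$. Then
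\[
\Phi^n_t-\Phi_t=\int_0^t\big(F_\tau^*(\Phi^n_\tau)-F_\tau^*(\Phi_\tau)\big)\,d\tau+\sum_j\int_{I_j\cap[0,t]}\big(F_\tau(v^j_\tau,\Phi^n_\tau)-F^*_\tau(\Phi^n_\tau)\big)\,d\tau .
\]
Replacing $\Phi^n$ by $\Phi$ in the last sum costs $O(s_n\int_I\bar\ell)=O(s_n^2)$. By the choice of $n(s)$, this sum is therefore $s_n\sum_j\theta^n_j\int_0^t\Delta^{v^j}F+O(s_n^2)$. Consequently, uniformly in $t$,
\[
r^n_t=\int_0^t\Big(\frac{F^*_\tau(\Phi^n_\tau)-F^*_\tau(\Phi_\tau)}{s_n}-A_\tau\Psi_\tau\Big)\,d\tau+o(1).
\]
Given $\eps>0$, choose a step function $W:[0,T]\to\cD$ with $\sup_t\|W_t-\Psi_t\|\le\eps$. For large $n$ we have $\Phi_\tau+s_nW_\tau\in\Diff_{2M}$ for all $\tau$. The norm of the integrand is then at most
\[
C\ell^*(\tau)\big(\|r^n_\tau\|+\eps\big)+\Big\|\frac{F_\tau^*(\Phi_\tau+s_nW_\tau)-F^*_\tau(\Phi_\tau)}{s_n}-A_\tau W_\tau\Big\|,
\]
with $C$ independent of $\eps$. The last term tends to $0$ in $L^1(0,T)$, by \eqref{eq:gat} and dominated convergence. Gr\"onwall's lemma yields $\limsup_n\sup_t\|r^n_t\|\le C'\eps$, and iv) follows.
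\end{proof}

\section{Well-posedness of the adjoint equation}\label{app:adj}

Since $\|A_t\|\le C\ell^*(t)$ is integrable, Picard iteration defines a bounded, continuous evolution operator $\mathsf R(t,\tau)$ on $E$, with
\begin{equation}\label{eq:R}
\mathsf R(t,\tau)W=W+\int_\tau^tA_s\mathsf R(s,\tau)W\,ds=W+\int_\tau^t\mathsf R(t,s)A_sW\,ds .
\end{equation}

\begin{proposition}\label{prop:adj}
Let $P_T\in E^*$, let $\mathfrak n$ be a finite measure on $[0,T]$, and let $Y:[0,T]\to E^*$ be measurable with $\int\|Y_t\|\,d\mathfrak n<\infty$. The equation
\[
P_\tau=P_T+\int_\tau^TA_t^*P_t\,dt-\int_{(\tau,T]}Y_t\,\mathfrak n(dt)
\]
has a unique bounded measurable solution. It belongs to $BV([0,T];E^*)$ and is given by
\begin{equation}\label{eq:P}
\ip{P_\tau,W}=\ip{P_T,\mathsf R(T,\tau)W}-\int_{(\tau,T]}\ip{Y_t,\mathsf R(t,\tau)W}\,\mathfrak n(dt).
\end{equation}
If $G\in L^1(0,T;E)$ and $W_t=\int_0^t(A_\tau W_\tau+G_\tau)\,d\tau$, then
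\begin{equation}\label{eq:dual}
\int_0^T\ip{P_t,G_t}\,dt=\ip{P_T,W_T}-\int_{[0,T]}\ip{Y_t,W_t}\,\mathfrak n(dt).
\end{equation}
\end{proposition}

\begin{proof}
Define $P$ by \eqref{eq:P}. By Fubini's theorem and the second identity in \eqref{eq:R},
\[
\int_\tau^T\ip{P_s,A_sW}\,ds=\ip{P_T,\mathsf R(T,\tau)W-W}-\int_{(\tau,T]}\ip{Y_t,\mathsf R(t,\tau)W-W}\,\mathfrak n(dt).
\]
This is the equation. It bounds the variation of $P$ by $C\sup_t\|P_t\|\int\ell^*+\int\|Y\|\,d\mathfrak n$. Uniqueness follows from Gr\"onwall's lemma. Finally, $W_t=\int_0^t\mathsf R(t,\tau)G_\tau\,d\tau$. Testing \eqref{eq:P} with $G_\tau$, integrating in $\tau$ and using Fubini's theorem again gives \eqref{eq:dual}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem{ATTY} S. Arguill\`ere, E. Tr\'elat, A. Trouv\'e, L. Younes. Shape deformation analysis from the optimal control viewpoint. \emph{J. Math. Pures Appl.} 104 (2015). arXiv:1401.0661.

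\bibitem{Bom} J. Boman. Differentiability of a function and of its compositions with functions of one variable. \emph{Math. Scand.} 20 (1967).

\bibitem{Bon} B. Bonnet. A Pontryagin maximum principle in Wasserstein spaces for constrained optimal control problems. \emph{ESAIM Control Optim. Calc. Var.} 25 (2019). arXiv:1810.13117.

\bibitem{BF} B. Bonnet, H. Frankowska. Necessary optimality conditions for optimal control problems in Wasserstein spaces. \emph{Appl. Math. Optim.} 84 (2021). arXiv:2101.10668.

\bibitem{BR} B. Bonnet, F. Rossi. The Pontryagin maximum principle in the Wasserstein space. \emph{Calc. Var. Partial Differential Equations} 58 (2019). arXiv:1711.07667.

\bibitem{CMS} P. Cardaliaguet, A. R. M\'esz\'aros, F. Santambrogio. First order mean field games with density constraints: pressure equals price. \emph{SIAM J. Control Optim.} 54 (2016).

\bibitem{CHM} R. M. Colombo, M. Herty, M. Mercier. Control of the continuity equation with a non local flow. \emph{ESAIM Control Optim. Calc. Var.} 17 (2011). arXiv:0902.2623.

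\bibitem{DM} A. Ya. Dubovitskii, A. A. Milyutin. Extremum problems in the presence of restrictions. \emph{USSR Comput. Math. Math. Phys.} 5 (1965).

\bibitem{Hal} H. Halkin. Implicit functions and optimization problems without continuous differentiability of the data. \emph{SIAM J. Control} 12 (1974).

\bibitem{Iof} A. D. Ioffe. A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints. \emph{Math. Programming} 58 (1993).

\bibitem{KM} A. Kriegl, P. W. Michor. \emph{The Convenient Setting of Global Analysis}. American Mathematical Society, 1997.

\bibitem{LY} X. Li, J. Yong. \emph{Optimal Control Theory for Infinite Dimensional Systems}. Birkh\"auser, 1995.

\bibitem{Mad} C. Maduabuchi. Entropy-controlled flow matching. arXiv:2602.22265, 2026.

\bibitem{Mor} B. S. Mordukhovich. Necessary conditions in nonsmooth minimization via lower and upper subgradients. \emph{Set-Valued Anal.} 12 (2004).

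\bibitem{Pog} N. Pogodaev. Optimal control of continuity equations. \emph{NoDEA Nonlinear Differential Equations Appl.} 23 (2016). arXiv:1506.08932.

\bibitem{Psh} B. N. Pshenichnyi. \emph{Convex Analysis and Extremal Problems} (in Russian). Nauka, 1980.

\bibitem{SDL} E. Sartor, F. D\"orfler, N. Lanzetti. Sparse optimal control of non-local continuity equations in the Wasserstein space. arXiv:2603.00373, 2026.

\bibitem{Urr} F. Urrea et al. A Pontryagin maximum principle for state-constrained control problems in Wasserstein spaces. \emph{SIAM J. Control Optim.} 64 (2026), 2369--2393.

\bibitem{UT} F. Urrea, E. Treum\'un. Pontryagin maximum principle for non-smooth state-constrained control problems over Wasserstein spaces. arXiv:2609.17197, 2026.

\end{thebibliography}

\end{document}
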